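# The Price Of Not Waiting: Continual Reinforcement Learning Below The Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Slow mixing appears to force a choice on a continual reinforcement learning (RL) agent: wait for the mixing time or accept myopic bias. We show that the agent can often pay in data instead, and we determine the price. Consider an environment with hidden tasks, mixing time $\tau$ and arbitrarily many states. With $k$ tasks, $\Theta(\epsilon^{-2}(\tau/h)^{4k-6})$ rollouts of length $h$ are necessary and sufficient to estimate the average reward within $\epsilon$. If rollouts may branch, the exponent drops to exactly $k-1$. With many tasks that switch reversibly, each of probability at least $1/\mathrm{poly}(\tau)$, the cost is $\exp(\tilde\Theta(\tau/h))$ down to a threshold at $h=\tilde\Theta(\sqrt\tau)$. In the same setting, an agent with one stream of experience, no resets and no value function can find a near-best policy of a finite class in $\exp(\tilde O(\sqrt\tau))$ steps, times the logarithm of the class size. The square root is optimal. Without reversibility the cost is $\exp(\Theta(\tau))$.

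## 1 Introduction

Continual RL concerns agents that live through one long stream of changing tasks. Riemer et al. [1] singled out the mixing time of this stream as the quantity that grows when such problems are scaled. They argued that an agent must either evaluate each policy for a full mixing time or suffer *myopic bias*. Their argument concerns standard estimators and exact unbiasedness, and it leaves open whether the barrier belongs to the problem itself. Does experience much shorter than the mixing time determine the long-run reward? If so, how much of it is needed?

We answer these questions with upper bounds and matching lower bounds that hold for all algorithms. No bound depends on the number of states.

1. **Exact Cost Of Short Rollouts:** Theorem 1 shows that for $k$ tasks, rollouts of logarithmic length suffice. The number needed is polynomial in the mixing time, of degree exactly $4k-6$.
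2. **The Value Of Branching:** Theorem 2 shows that restarting from visited states lowers this degree to exactly $k-1$.
3. **A Square-Root Threshold:** Theorem 3 treats any number of reversibly switching tasks. Evaluation becomes possible when the rollout length reaches about the square root of the mixing time.
4. **A Square-Root Curse Of Horizon:** Theorems 4 and 5 remove the simulator. In a single lifetime, off-policy evaluation and policy search have costs exponential in the square root of the mixing time. Proposition 1 shows that this fails without reversibility.

Appendix A discusses earlier work, Appendix B gives the algorithms, and Appendix C contains all proofs.

## 2 Formalizing The Setting

### 2.1 Average Reward And Task Structure

We consider finite MDPs with rewards $r(s)\in[0,1]$. A policy induces a Markov chain $P$ on the states, and its average reward $\rho$ is the mean of $r$ under the stationary law. As in [1], tasks are regions of the state space.

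**Definition 1.** The chain $P$ has **task structure** $(\tau,t_0)$ if the states can be partitioned into tasks $\mathcal S_z$ so that
$$P(s,s')=Q(z,z')\,K_{zz'}(s,s')\qquad(s\in\mathcal S_z,\ s'\in\mathcal S_{z'}),$$
where $Q$ and all $K_{zz'}$ are stochastic matrices and:

- (i) $Q$ has a stationary law $\mu$ with $\max_z d_{\rm TV}(Q^\tau(z,\cdot),\mu)\le 1/4$;
- (ii) for every task path $z_0,\dots,z_{t_0}$ allowed by $Q$, any two rows of $K_{z_0z_1}\cdots K_{z_{t_0-1}z_{t_0}}$ are within total variation $1/2$.

Thus tasks switch according to $Q$, and the position within a task is forgotten in about $t_0$ steps. The chain $P$ has a unique stationary law and mixing time $O(\tau+t_0)$. This models the passive task switching of [1, Example 1] with memoryless task durations. The definition alone is no restriction, since each state can be its own task. We fix $t_0\ge2$, let $\tau$ grow, and study two classes.

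**Definition 2.** Among chains with task structure $(\tau,t_0)$:

- $\mathcal M_k(\tau)$ contains those with at most $k$ tasks and $Q(z,z)\ge1/2$ for all $z$.
- $\mathcal R_\Lambda(\tau)$ contains those with $Q$ reversible and $\min_z\mu(z)\ge e^{-\Lambda}$.

Only the task chain must be reversible in $\mathcal R_\Lambda(\tau)$. The dynamics within tasks may be irreversible. Switching uniformly at random among $k$ tasks is reversible, with $\Lambda=\log k$.

### 2.2 Three Ways To Access The Environment

The learner knows the class and observes states and rewards. States are arbitrary names, and the partition into tasks is unknown.

**Independent Rollouts:** The learner receives $N$ independent trajectories of length $h$ from an unknown start law.

**Branching Rollouts:** The learner adaptively requests $N$ trajectories, each from the start law or from any state already seen. No state may be more than $h$ transitions away from the initial draw it descends from.

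**A Single Lifetime:** The learner sees one trajectory of length $T$, with no resets.

A learner **evaluates** a class if, for every chain in it and every start law, it returns $\hat\rho$ with $|\hat\rho-\rho|\le\epsilon$ with probability at least $3/4$.

Positive constants $c,C$, and those hidden in asymptotic notation, may depend on $t_0$ and on $k$ when $k$ appears. In Theorem 1 they are independent of $\epsilon$. Elsewhere $\epsilon$ is fixed and they may depend on it. We always assume $\tau\ge C$.

## 3 Myopic Evaluation With Few Tasks

When $h\ll\tau$, a typical rollout may never leave its first task. The long-run task weights must then be inferred from rare switches.

**Theorem 1 (Independent Rollouts).** *Let $k\ge2$, $\epsilon\le c$ and $C\epsilon^{-2}\log\tau\le h\le\tau$. The least number of independent rollouts with which a learner can evaluate $\mathcal M_k(\tau)$ is*
$$\Theta\!\left(\frac1{\epsilon^2}\Big(\frac\tau h\Big)^{4k-6}\right).$$

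To see where the exponent comes from, start in a rewarding task surrounded by $k-1$ unrewarding ones. The average reward depends on the mean length of an excursion. Only a fraction $(h/\tau)^2$ of rollouts contain a complete excursion. Moreover, two excursion laws with different means can agree on short excursions up to relative error $(h/\tau)^{2k-4}$. Telling them apart costs the power $2+2(2k-4)$ of $\tau/h$. The upper bound shows that no arrangement of tasks is worse.

**Theorem 2 (Branching Rollouts).** *Let $k\ge2$, $\epsilon<1/(2k)$ and $C\log\tau\le h\le\tau$. The least number $N$ of branching rollouts with which a learner can evaluate $\mathcal M_k(\tau)$ satisfies*
$$c\,(\tau/h)^{k-1}\le N\le C\,(\tau/h)^{k-1}\log^k(2\tau/h).$$

Branching lets the learner test which task a state belongs to. It first separates tasks by their rewards, then by their rates of switching into the classes already found, and so on. Neither theorem assumes that different tasks have distinguishable rewards.

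## 4 Myopic Evaluation As The Number Of Tasks Scales

The exponents above grow with $k$. Reversibility caps this growth. In Sections 4 and 5 we assume
$$\epsilon<1/4,\qquad 2\log\tau\le\Lambda\le c\tau .$$

**Theorem 3 (Square-Root Threshold).** *If $h\le c\sqrt{\tau\Lambda}$, no number of branching rollouts suffices to evaluate $\mathcal R_\Lambda(\tau)$. If $C\sqrt{\tau\Lambda}\le h\le c\tau$, the least sufficient number is*
$$\exp\big(\Theta(\tau\Lambda/h)\big),$$
*for independent and branching rollouts alike.*

The estimator is a fixed linear combination of the rewards along a rollout. It uses no state information. Unlike a discounted or averaged return, it has weights of both signs, which cancel the slowly decaying part of the transient.

## 5 Learning In A Single Lifetime

A continual agent has no simulator, but it can reweight a window of its experience to imitate a rollout of another policy $\pi$. Suppose it draws its action at time $t$ from a known law $\beta_t$, which may depend on the whole history. Call this behavior **$\zeta$-close** to $\pi$ if always
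$$\sum_a\frac{\pi(a|s_t)^2}{\beta_t(a)}\le e^\zeta .$$
A window of length $h$ then costs a factor $e^{\zeta h}$ in variance. Waiting for the mixing time costs $e^{O(\zeta\tau)}$. Balancing $\zeta h$ against the exponent of Theorem 3 does much better.

**Theorem 4 (Off-Policy Evaluation).** *Let $C\Lambda/\tau\le\zeta\le1$. The shortest lifetime that suffices to evaluate every policy inducing a chain in $\mathcal R_\Lambda(\tau)$, under every $\zeta$-close behavior, is*
$$\exp\big(\Theta(\sqrt{\zeta\tau\Lambda})\big).$$

The next result lets the agent choose its own actions, so its lower bound applies to every exploration strategy.

**Theorem 5 (Policy Search).** *Let $\Pi$ be a known finite class of policies over actions $\mathcal A$, with $|\mathcal A|\ge2$. Suppose each policy induces a chain in $\mathcal R_\Lambda(\tau)$, with a task partition that may depend on the policy. A lifetime of*
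$$|\mathcal A|^{C\sqrt{\tau\Lambda}}\,\log(2|\Pi|)$$
*steps suffices to return, with probability $3/4$, a policy in $\Pi$ whose average reward is within $\epsilon$ of the best in $\Pi$. Conversely, every learner needs $\exp(c\sqrt{\tau\Lambda})$ steps on some instance with two actions and $\log|\Pi|\le\sqrt{\tau\Lambda}$.*

**Proposition 1 (Irreversible Switching).** *Remove reversibility from the definition of $\mathcal R_\Lambda(\tau)$. Then no number of branching rollouts with $h\le c\tau$ suffices for evaluation. Theorem 4 holds with $\zeta\tau$ in place of $\sqrt{\zeta\tau\Lambda}$, and Theorem 5 holds with $\tau$ in place of $\sqrt{\tau\Lambda}$.*

## 6 Implications For Continual RL

**What Parallel Actors Buy:** With $k$ tasks and fixed accuracy, $N$ independent actors shorten evaluation from $\tau$ to about $\tau N^{-1/(4k-6)}$. With many reversibly switching tasks, they shorten it only to about $\tau\Lambda/\log N$. With many irreversibly switching tasks, they may gain only a constant factor.

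**Task Order Matters:** Two families of benchmarks with the same mixing time can have worst-case learning costs $\exp(\tilde\Theta(\sqrt\tau))$ and $\exp(\Theta(\tau))$. A scaling study should therefore report how tasks are ordered as well as how slowly they mix.

**Limitations:** The bounds are worst-case, and we report no experiments. Task labels or a good representation can make these problems far easier. The estimator of Theorem 1 is statistically optimal, but we do not claim that it is computationally efficient.

**Open Questions:** Definition 1 makes switching independent of the position within a task. We do not know the exact exponents when the agent must reach a bottleneck in order to switch. Nor do we know the law for task chains that are only approximately reversible.

## A Connections To Earlier Work

**Removing Bias By Waiting:** Coupling from the past [2] and multilevel Monte Carlo [3] control the bias without knowledge of the mixing time. Both still rely on simulations that reach the mixing time scale.

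**Extrapolating Short Experience:** The closest work is that of Sekhari et al. [4]. In episodic MDPs of rank $d$ and horizon $H$, they extrapolate early rewards with the Cayley–Hamilton recurrence. They obtain bounds of the form $H^{O(d)}$ and $H^{\Omega(d)}$ for policy search. Theorem 1 uses the same recurrence, which by itself gives the exponent $4k-4$ here. The exact exponent needs a separate treatment of rollouts with one switch. Its lower bound uses moment matching, as in mixture estimation [5]. Theorem 2 adapts the discrimination trees of automata learning [6] and uses entrywise perturbation of stationary laws [7].

**Chebyshev Expansions:** The expansion behind Theorem 3 is Carne's [8]. Its truncation is a standard tool in numerical linear algebra [9] and in quantum simulation of Markov chains [10]. We apply it to a power of the task chain, which trades rollout length against variance, and we prove that this trade is optimal.

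**The Curse Of Horizon:** Hu and Wager [11] analyze importance weighting over windows of one trajectory. Their minimax sample size has an exponent linear in the mixing time. Density-ratio methods [12] avoid exponential costs by assuming coverage and a suitable function class. Policy search by importance weighting goes back to [13]. The lower bound in Theorem 5 adapts the hidden combination locks used in this literature [14, 15]. To our knowledge, the square-root exponents and the exact exponents of Theorems 1 and 2 are new.

## B Proposed Algorithms

**Blocks.** Algorithms 1 and 2 use
$$b=2\lfloor h/(4k^2)\rfloor,\qquad m=\lceil\tau/b\rceil=\Theta(\tau/h),\qquad A=Q^b .$$
A *block* is a run $s_0,\dots,s_b$ of the chain. Its *output* $Y$ is the average of $r(s_t)$ over $b/2\le t<b$. A length budget of $h$ allows $2k^2$ consecutive blocks.

An *ideal block* from task $z$ first redraws its initial state from the stationary law conditioned on $\mathcal S_z$ (any fixed law on $\mathcal S_z$ if $\mu(z)=0$). Let $y(z)$ be its mean output.

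**Algorithm 1 (Minimum Distance).** From each rollout keep the outputs $Y_0,\dots,Y_{4k-4}$. For $\theta\in[0,1]$, let $\hat p_\theta$ be the empirical law of the binary word $(\mathbf 1\{Y_t>\theta\})_t$.

A *model* is a chain in $\mathcal M_k(\tau)$ with its task structure and a start law. Let $p_\theta$ be the law of the same word when the model runs ideal blocks. Put
$$H(p_\theta,p'_\theta)^2=\sum_w\Big(\sqrt{p_\theta(w)}-\sqrt{p'_\theta(w)}\Big)^2,\qquad D(p,p')^2=\int_0^1H(p_\theta,p'_\theta)^2\,d\theta .$$
Return the average reward of a model that minimizes $D(\hat p,p)$ to within $N^{-1/2}$.

**Algorithm 2 (Task Splitting).** Put $\alpha=c\epsilon/k$, $\alpha'=\alpha/(1000k^2)$, $\xi=\alpha/m$ and $L=\lceil C\log(2m)\rceil$.

At stage $j$ the tasks are partitioned into $j$ classes. The algorithm holds a representative state for each class and a procedure that classifies any state. At stage 1 the representative is a draw from the start law.

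The *features* of task $z$ are $y(z)$ and, if $j\ge2$, the numbers $\phi_E(z)=\log(A(z,E)+\xi)$ for each class $E$. To estimate $y$ at a state, average the outputs of $L$ blocks from it. To estimate the $\phi_E$, run $mL$ blocks from it and classify their endpoints. Stage $j$ proceeds as follows.

1. From each representative, grow a tree of blocks with depth $k-j$ and $mL$ children per internal node. Classify every node and estimate its features.
2. Suppose the estimate of some feature $\phi$ at some node differs by more than $3\alpha$ from that at its class representative. Draw $\theta$ uniformly from the interval of length $\alpha$ centered midway between the two estimates. Split that class according to whether $\phi(z)>\theta$, and make the node the new representative. The new classifier runs the old one and then compares an estimate of $\phi$ with $\theta$. Go to stage $j+1$.
3. Otherwise stop. Form the continuous-time chain on classes whose rate from $E$ to $E'$ is $\exp(\hat\phi_{E'})$, as estimated at the representative of $E$. Return the stationary mean of the representatives' estimates $\hat y$.

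**Algorithm 3 (Signed Return).** Given a spacing $1\le b\le\tau$, put
$$M=\Big\lceil\frac{\tau\lceil\log_2(8/\epsilon)\rceil}b\Big\rceil,\qquad d=\Big\lceil\sqrt{M\big(\Lambda+2\log(16/\epsilon)\big)}\Big\rceil,\qquad w=t_0\lceil2d+\log_2(8/\epsilon)\rceil .$$
Let $\mathsf T_j$ be the Chebyshev polynomials and let $S_M$ be a sum of $M$ independent uniform signs. Define
$$f(x)=\sum_{j=0}^df_jx^j=\mathbb E\big[\mathsf T_{|S_M|}(x)\,\mathbf 1\{|S_M|\le d\}\big],\qquad G=\sum_{j=0}^df_j\,r(s_{jb+w}).$$
Return the average of $G$ over the rollouts.

## C Detailed Proofs For Key Results

After two preliminary lemmas, we prove the results in the order stated. Each theorem's proof opens with a reminder of the claim and a sketch.

### C.0 Blocks And Hidden Tasks

**Lemma 1.** *Consider a chain in $\mathcal M_k(\tau)$.*

*(a) We have $\rho=\sum_z\mu(z)y(z)$. An algorithm that runs $J$ blocks and looks only at their outputs can be coupled with its ideal-block version, except with probability $J\,2^{-\lfloor b/(2t_0)\rfloor}$.*

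*(b) The eigenvalue 1 of $A$ is simple, and all others satisfy $|1-\lambda|\ge1/(2m)$. Every probability vector $\mu'$ satisfies $\|\mu'-\mu\|_1\le2m\|\mu'A-\mu'\|_1$.*

*(c) Let $r_z$ be the stationary mean reward of $K_{zz}$. Let $0<\alpha<1$ and $b\ge C\alpha^{-2}\log\tau$. Condition on a task path with at most one switch during a block. Except with probability $m^{-2}$, the output is within $\alpha$ of a convex combination of the $r_z$ of the tasks visited.*

*Proof.* (a) The identity follows from stationarity. Given the task path, the states form a Markov chain with kernels $K_{zz'}$. Run two states of one task along the same task path. By (ii), they can be made to agree from time $b/2$ on, except with probability $2^{-\lfloor b/(2t_0)\rfloor}$. Apply this to each block in turn.

(b) By (i), $A^m$ contracts row vectors of sum zero by a factor $1/2$ in $\ell_1$. Hence the other eigenvalues satisfy $|\lambda|\le2^{-1/m}\le1-1/(2m)$. Also
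$$\|\mu'-\mu\|_1\le\|\mu'-\mu'A^m\|_1+\|(\mu'-\mu)A^m\|_1\le m\|\mu'A-\mu'\|_1+\tfrac12\|\mu'-\mu\|_1 .$$

(c) We use $\sum_{t\ge0}2^{-\lfloor t/t_0\rfloor}=2t_0$. On each stretch spent in task $z$, the expected rewards deviate from $r_z$ by at most $2t_0$ in total. So the conditional mean of $Y$ is within $8t_0/b\le\alpha/2$ of a convex combination as stated. The Doob martingale of the reward sum has increments at most $2t_0$. By Azuma's inequality, $Y$ deviates from its conditional mean by more than $\alpha/2$ with probability at most $2\exp(-\alpha^2b/(128t_0^2))\le m^{-2}$. ∎

For lower bounds we *hide* a task chain whose rewards depend only on the task. Replace each task by $M_0$ copies, draw the copy index uniformly afresh at every step, and name the states by a uniformly random bijection. For every naming, the resulting chain satisfies (ii).

**Lemma 2.** *Suppose a learner with a fixed budget succeeds with probability $3/4$ under every naming. For large $M_0$, it yields a randomized* blind *learner, which sees no names and succeeds with probability at least $0.74$.*

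*Proof.* Each state not seen before receives a uniformly random unused name, whatever its task. The blind learner generates such names itself. The two processes differ only if a state is drawn twice. Among $J$ draws this has probability at most $J^2/M_0$. ∎

In particular, if two instances have average rewards more than $2\epsilon$ apart, the transcripts of a blind evaluator must have total variation distance at least $0.48$.

### C.1 Proof Of Theorem 1

**Claim:** The cost of independent rollouts is $\Theta(\epsilon^{-2}m^{4k-6})$.

**Proof Sketch:** A polynomial that annihilates the transients of two models isolates the gap between their average rewards. We split its value into a part governed by the first change of the thresholded output and a part that needs two changes. The first part nearly obeys the same recurrence, and the second lives on a rare event. The lower bound matches moments of excursion lengths.

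**Lemma 3.** *Let $b$ and $\alpha$ be as in Lemma 1(c). Any two models satisfy*
$$|\rho-\rho'|\le4k\alpha+Cm^{2k-3}D(p,p').$$

*Proof.* All blocks are ideal in this proof. Let $X_t=\mathbf 1\{Y_t>\theta\}$, and let $\rho_\theta$ be its stationary mean, so that $\rho=\int_0^1\rho_\theta\,d\theta$. Outside a set of measure $4k\alpha$, the threshold $\theta$ is more than $\alpha$ away from every $r_z$ of both models. Fix such a $\theta$ and write $H=H(p_\theta,p'_\theta)$. It suffices to prove
$$|\rho_\theta-\rho'_\theta|\le Cm^{2k-3}H.\tag{1}$$
We may assume $H\le1/m$, since otherwise (1) is trivial. Total variation is at most $H$. By Cauchy–Schwarz, every set $W$ of words satisfies
$$\sum_{w\in W}|p_\theta(w)-p'_\theta(w)|\le H\Big(2\sqrt{p_\theta(W)}+H\Big).\tag{2}$$

*Step 1: the annihilating polynomial.* Let $\delta$ be the largest exit probability $1-Q(z,z)$ in either model, and put
$$\gamma=\max\{1/m,\ \min(1,b\delta)\}.$$
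List the eigenvalues other than 1 of $A$ and $A'$, with multiplicity. Pad the list with copies of $1-\gamma$ to length $2k-2$. Let $q$ be the monic polynomial with these roots. Each root satisfies $1/(2m)\le|1-\lambda|\le2\gamma$, by Lemma 1(b) and $\|I-A\|_\infty\le2\gamma$.

Some root satisfies $|1-\lambda|\ge\gamma/(4k)$. This is clear if $\gamma=1/m$. Otherwise one model has $\operatorname{tr}(I-Q)\ge\delta$, so its $Q$ has an eigenvalue $\lambda_0$ with $\operatorname{Re}\lambda_0\le1-\delta/k$. Since $Q(z,z)\ge1/2$, we have $|\lambda_0-\tfrac12|\le\tfrac12$, that is, $|\lambda_0|^2\le\operatorname{Re}\lambda_0$. Hence $|\lambda_0^b|\le e^{-\gamma/(2k)}\le1-\gamma/(4k)$.

Writing $\|\cdot\|_1$ for the sum of absolute coefficients, we obtain
$$c\gamma\,m^{-(2k-3)}\le|q(1)|\le C\gamma,\qquad\|q-(x-1)^{2k-2}\|_1\le C\gamma .\tag{3}$$

Let $F(x)=x^{2k-2}q(x)=\sum_tF_tx^t$, and write $F[u]=\sum_tF_tu_t$ for a sequence $u$. Let $\Delta$ denote the difference of expectations between the two models. We have $\mathbb EX_t=\nu A^tg$, where $\nu$ is the initial task law and $g(z)=\mathbb P_z(Y>\theta)$. Cayley–Hamilton on vectors of sum zero gives $(\nu-\mu)q(A)=0$. Therefore
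$$F[\Delta X]=q(1)\,(\rho_\theta-\rho'_\theta).\tag{4}$$
By (3) and (4), it remains to show $|F[\Delta X]|\le C\gamma H$.

*Step 2: two changes are rare.* Call a task *high* if $r_z>\theta$ and *low* otherwise. Two or more switches occur in the $4k-3$ blocks with probability at most $C\gamma^2$. Otherwise Lemma 1(c) applies. Except with probability $Cm^{-2}\le C\gamma^2$, every block that visits only high tasks has $X_t=1$, and every block that visits only low tasks has $X_t=0$. So in each model the word changes value twice or more with probability at most $C\gamma^2$.

If one model has only high tasks or only low tasks, its word equals a fixed constant word except with probability $C\gamma^2$. Then (2) and $H\le\gamma$ give $|\Delta X_t|\le C\gamma H$, and we are done. Assume from now on that each model has between 1 and $k-1$ tasks of each kind.

*Step 3: the first change.* Let $U_t$ indicate $X_0=\dots=X_t=1$, and let $V_t$ indicate $X_0=\dots=X_t=0$. Write
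$$X_t=U_t+V_0-V_t+Z_t .$$
Then $|Z_t|\le1$, and $Z_t=0$ unless the word changes twice. By (2) and Step 2, $|F[\Delta Z]|\le C\gamma H$. The constant sequence $\Delta V_0$ contributes $|q(1)\Delta V_0|\le C\gamma H$.

Let $B(z,z')$ be the probability that a block from $z$ has $Y>\theta$ and ends in $z'$. Then $\mathbb EU_t=\nu B^{t+1}\mathbf 1$. Entrywise, $B$ is within $2\gamma$ of the diagonal projection onto the high tasks. If there are $a$ high and $e$ low tasks, the characteristic polynomial of $B$ is therefore within $C\gamma$ of $(x-1)^ax^e$.

Multiply the characteristic polynomials of $B$ and $B'$. Since $a+a'$ and $e+e'$ are at most $2k-2$, we can multiply further by powers of $x-1$ and $x$ to get a polynomial $\chi$ within $C\gamma$ of $(x-1)^{2k-2}x^{2k-2}$. Cayley–Hamilton gives $\chi[\Delta U]=0$, and (3) gives $\|F-\chi\|_1\le C\gamma$. Thus
$$|F[\Delta U]|=|(F-\chi)[\Delta U]|\le C\gamma H .$$
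The same argument applies to $V$. This proves (1). ∎

**Upper Bound:** Take $\alpha=\epsilon/(8k)$. For ideal blocks,
$$\mathbb E\,H(\hat p_\theta,p_\theta)^2\le\sum_{w:\,p_\theta(w)>0}\frac{\operatorname{Var}\hat p_\theta(w)}{p_\theta(w)}\le\frac{2^{4k-3}}N .$$
By Markov's inequality and the triangle inequality, with probability $0.9$ Algorithm 1 selects a model within $D$-distance $C/\sqrt N$ of the truth. Lemma 3 bounds its error by $\epsilon$ when $N=\lceil Cm^{4k-6}/\epsilon^2\rceil$. The lower bound on $h$ makes the coupling error in Lemma 1(a) less than $0.1$.

**Lower Bound:** Take a center task of reward 1, where all rollouts start, and $k-1$ leaves of reward 0. The center moves to leaf $j$ with probability $w_j/\ell$, where $\sum_jw_j=1$. Leaf $j$ returns with probability $a_j/\ell$, where $a_j\in(1,2)$. Otherwise the task stays unchanged.

From any task, the chain is at the center after $\ell$ steps with probability bounded below. So for $\ell=\lfloor c\tau\rfloor$, its hidden version lies in $\mathcal M_k(\tau)$. With $\mathfrak m_i=\sum_jw_ja_j^i$, its average reward is $1/(1+\mathfrak m_{-1})$.

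Fix distinct $a_j$ and positive $w_j$. The map from $(w_j/a_j,\,a_j)_j$ to $(\mathfrak m_{-1},\mathfrak m_0,\dots,\mathfrak m_{2k-4})$ has nonsingular Jacobian, because a nonzero polynomial of degree at most $2k-3$ cannot have $k-1$ double roots. By the inverse function theorem, there are parameters $(w',a')$ within $C\epsilon$ of $(w,a)$ with the same $\mathfrak m_0,\dots,\mathfrak m_{2k-4}$ and with $\mathfrak m'_{-1}=\mathfrak m_{-1}+9\epsilon$. The two average rewards differ by more than $2\epsilon$.

For smooth $\varphi$, subtracting its Taylor polynomial of degree $2k-4$ gives
$$\Big|\sum_jw_j\varphi(a_j)-\sum_jw'_j\varphi(a'_j)\Big|\le C\epsilon\max_{[1,2]}|\varphi^{(2k-3)}|.\tag{5}$$

After a reward of 1, the next reward has the same law in both instances. After a run of exactly $t\le h$ zeros, the next reward is 1 with probability
$$\frac{\sum_jw_j(a_j/\ell)(1-a_j/\ell)^{t-1}}{\sum_jw_j(1-a_j/\ell)^{t-1}}\in\Big[\frac1\ell,\frac2\ell\Big].$$
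The denominator is at least $c$, since $h\le C\ell$. Applying (5) to the numerator and denominator shows that this probability differs between the instances by at most $C\epsilon\,\ell^{-1}(h/\ell)^{2k-4}$.

Each step at a leaf thus contributes at most $C\epsilon^2\ell^{-1}(h/\ell)^{4k-8}$ to the Kullback–Leibler divergence between the reward sequences. A rollout spends at most $h^2/\ell$ steps at leaves in expectation. By the chain rule, $N$ rollouts have divergence at most $CN\epsilon^2(h/\ell)^{4k-6}$. Lemma 2 and Pinsker's inequality force this to be at least a constant. ∎

### C.2 Proof Of Theorem 2

**Claim:** The cost of branching rollouts is $m^{k-1}$, up to a factor $O(\log^k(2m))$.

**Proof Sketch:** Each split makes the tests $m$ times more expensive and shortens the search by one level, so all stages have the same cost. When no split is found, the estimated chain is the exact quotient of a small perturbation of the true one.

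**Cost:** By induction, estimating the features of one state at stage $j$ takes $O(m^{j-1}L^j)$ blocks and goes at most $j$ blocks below that state. Classifying it costs no more. The trees have $O((mL)^{k-j})$ nodes, so each stage uses $O(m^{k-1}L^k)$ blocks. Each block counts as one rollout.

At stage $k$ the trees contain only the representatives, so the algorithm stops. No state lies more than $k^2+k\le2k^2$ blocks from the start. By Lemma 1(a), we may analyze ideal blocks at a loss of $0.1$ in probability.

**Failure Events:** We exclude three kinds of failure.

- A feature estimate, computed with the true classes of the endpoints, errs by more than $\alpha'$.
- An internal node of task $z$ has no child of task $z'$, although $A(z,z')\ge\xi$.
- A threshold falls within $\alpha'$ of $\phi(z)$ for some task $z$.

Since $mL\xi=\alpha L$, each event of the first two kinds has conditional probability at most $2e^{-cL}$, by Bernstein's inequality. There are $O(m^{k-1}L^k)$ of them, so their total probability is below $0.01$ by the choice of $L$. The third kind has total probability at most $2k^2\alpha'/\alpha<0.01$.

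Without failures, induction on the stage shows that all classifications are correct and that every split separates the two states that caused it.

**Accuracy:** Let the algorithm stop at stage $j$. Let $\mathcal U$ be the set of tasks reachable from the representatives' tasks along pairs with $A(z,z')\ge\xi$. The representatives lie in $j$ distinct tasks, so each task of $\mathcal U$ is reachable in at most $k-j$ steps and appears in a tree. Its features are therefore within $4\alpha$ of the estimates at its class representative. Also $A(z,\mathcal U^c)\le k\xi$ for $z\in\mathcal U$.

For $z\in\mathcal U$, a class $E$ and $z'\in E\cap\mathcal U$, define
$$\tilde A(z,z')=A(z,z')+\frac{A(z,E\setminus\mathcal U)+\xi}{|E\cap\mathcal U|}.$$
Then $\tilde A(z,E\cap\mathcal U)=A(z,E)+\xi$. The matrix $\tilde A/(1+j\xi)$ is positive and stochastic, and its rows are within $4k\xi$ of those of $A$ in $\ell_1$. By Lemma 1(b), its stationary law $\tilde\mu$ satisfies $\|\tilde\mu-\mu\|_1\le8k\alpha$. If $j=1$, this already bounds the error by $O(k\alpha)$.

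If $j\ge2$, view $\tilde A$ as a matrix of jump rates. Rescale each row on each class, by a factor in $[e^{-4\alpha},e^{4\alpha}]$, so that its total on that class equals the estimated rate. The class process of the rescaled chain is then exactly the chain of step 3.

The Markov chain tree theorem states that the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of their rates. The rescaling therefore changes each stationary probability by a factor within $e^{\pm8k\alpha}$. The total error is $O(k\alpha)$ with an absolute constant, which is at most $\epsilon$.

**Lower Bound:** Place $k$ tasks on a path, moving to each neighbor with probability $1/\ell$, where $\ell=\lfloor c\tau\rfloor$. Every entry of $Q^\ell$ is bounded below by a constant depending on $k$, so the hidden chain lies in $\mathcal M_k(\tau)$. Start at task 1. Compare zero reward with reward 1 on task $k$ alone. The average rewards differ by $1/k>2\epsilon$.

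The two transcripts agree until task $k$ is visited. Under zero reward, the tree explored by a blind learner is independent of the tasks and has at most $N$ leaves. Each root-to-leaf path reaches task $k$ with probability at most $(h/\ell)^{k-1}$. Hence $N(h/\ell)^{k-1}\ge0.48$. ∎

### C.3 Proof Of Theorem 3

**Claim:** The cost is $\exp(\Theta(\tau\Lambda/h))$ above the threshold $\sqrt{\tau\Lambda}$ and infinite below it.

**Proof Sketch:** A long power of $Q$ is approximated by a polynomial of degree $d$ in $Q^b$. The rollout length is about $bd$, while the variance depends only on $d$. For the lower bound, the reward is placed at the far end of a path with a weak drift.

**Lemma 4.** *Let $C\sqrt{\tau\Lambda}\le h\le\tau$. For a suitable spacing, the signed return $G$ uses at most $h$ steps and satisfies $|G|\le e^{C\tau\Lambda/h}$. For every chain in $\mathcal R_\Lambda(\tau)$ and every start state, $|\mathbb EG-\rho|\le\epsilon/2$.*

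*Proof.* The identity $\cos^M\vartheta=\mathbb E\cos(S_M\vartheta)$ says that $x^M=\mathbb E\,\mathsf T_{|S_M|}(x)$. Since $|\mathsf T_j|\le1$ on $[-1,1]$, Hoeffding's inequality gives
$$\max_{[-1,1]}|f(x)-x^M|\le2e^{-d^2/(2M)}\le e^{-\Lambda/2}\epsilon/8 .\tag{6}$$
The Chebyshev recurrence gives $\|\mathsf T_j\|_1\le3^j$, so $|G|\le\|f\|_1\le3^d$.

Let $g(z)=\mathbb E\,r(s_w)$ when $s_0$ is stationary conditioned on task $z$. Then $\sum_z\mu(z)g(z)=\rho$. Let $z_0$ be the task of the actual start state. We make three approximations.

- The coupling of Lemma 1(a) gives $|\mathbb E\,r(s_{t+w})-(Q^tg)(z_0)|\le2^{-w/t_0}$. So $\mathbb EG$ is within $3^d2^{-w/t_0}\le\epsilon/8$ of $(f(Q^b)g)(z_0)$.
- The operator $Q^b$ is a self-adjoint contraction on $L^2(\mu)$, and $|u(z_0)|\le e^{\Lambda/2}\|u\|_{L^2(\mu)}$ for all $u$. By (6), $(f(Q^b)g)(z_0)$ is within $\epsilon/8$ of $(Q^{bM}g)(z_0)$.
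- Since $bM\ge\tau\lceil\log_2(8/\epsilon)\rceil$, the last quantity is within $\epsilon/8$ of $\rho$.

Finally, $d\le C\sqrt{\tau\Lambda/b}$, so the length is $bd+w\le C_1\sqrt{\tau\Lambda b}$ for some constant $C_1\ge1$. Choose $b=\lfloor h^2/(C_1^2\tau\Lambda)\rfloor\in[1,\tau]$. Then the length is at most $h$ and $d\le C\tau\Lambda/h$. ∎

**Upper Bound:** Average $e^{C\tau\Lambda/h}$ independent copies of $G$ and apply Chebyshev's inequality.

**The Drifting Path:** Put $v=\sqrt{\Lambda/\tau}\le1/2$, $R=\lfloor\sqrt{\tau\Lambda}/8\rfloor$ and $R'=\lfloor R/2\rfloor$. On levels $1,\dots,R$, move up with probability $(1+v)/4$ and down with probability $(1-v)/4$. Moves off the ends are suppressed. The chain starts at level 1.

This chain is reversible, with $\mu(i)\propto\big(\frac{1+v}{1-v}\big)^i$. Hence $\min_i\mu(i)\ge e^{-3vR}/R\ge e^{-\Lambda}$.

Copies driven by the same moves stay ordered, and they have all met once the copy from level 1 reaches $R$. The drift below $R$ is at least $v/2$, so this takes expected time at most $2R/v\le\tau/4$. The mixing time is therefore at most $\tau$.

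Call the levels above $R'$ the *top*. They have mass at least $1/2$. So zero reward and reward 1 on the top give average rewards more than $2\epsilon$ apart.

**Lower Bound:** If $h<R'$, the top cannot be reached and evaluation is impossible.

Now let $R'\le h\le R/(4v)$, which covers the stated range. For $0<\lambda\le1$, put $\psi(i)=\cosh(\lambda(i-\tfrac12))$. Since $\psi(0)=\psi(1)$, one step multiplies the expectation of $\psi$ by at most
$$1+\tfrac12(\cosh\lambda-1)+\tfrac v2\sinh\lambda\le e^{\lambda^2/2+v\lambda}.$$
Apply the maximal inequality for nonnegative supermartingales with $\lambda=R/(4h)$. The top is reached within $h$ steps with probability at most
$$3\exp\big(-\lambda R/2+hv\lambda+h\lambda^2/2\big)\le3e^{-R^2/(32h)}.$$
Hide the chain and argue as in the lower bound of C.2. This gives $3Ne^{-R^2/(32h)}\ge0.48$, so $\log N\ge c\tau\Lambda/h$. ∎

### C.4 Proof Of Theorem 4

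**Claim:** Off-policy evaluation needs a lifetime of $\exp(\Theta(\sqrt{\zeta\tau\Lambda}))$.

**Proof Sketch:** We apply the signed return to importance-weighted windows and optimize their length. For the lower bound, a slight change of policy reverses the drift of the path.

**Upper Bound:** Cut the lifetime into consecutive windows of length $h$. In each window, multiply $G$ by $W=\prod_t\pi(a_t|s_t)/\beta_t(a_t)$. Given the past, $WG$ has the same mean as $G$ under $\pi$ from the current state. By Lemma 4, this mean is within $\epsilon/2$ of $\rho$. Closeness bounds the conditional mean of $W^2$ by $e^{\zeta h}$, so
$$\mathbb E\big[(WG)^2\mid\text{past}\big]\le\exp(\zeta h+C\tau\Lambda/h)=:\sigma^2.\tag{7}$$
The centered terms are martingale differences. By Chebyshev's inequality, the average over $\lceil16\sigma^2/\epsilon^2\rceil$ windows is within $\epsilon$ of $\rho$ with probability $3/4$.

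Take $h=\lceil C\sqrt{\tau\Lambda/\zeta}\rceil$, which Lemma 4 permits for the stated range of $\zeta$. The lifetime is at most $\tau e^{C\sqrt{\zeta\tau\Lambda}}$. The factor $\tau$ is absorbed because $\sqrt{\zeta\tau\Lambda}\ge\Lambda\ge\log\tau$.

**Lower Bound:** Give the drifting path two actions. Action $+$ moves up with probability $(1+v)/2$, and action $-$ moves down with probability $(1-v)/2$. The uniform policy $\pi$ induces the chain of C.3.

Let the behavior choose $+$ with probability $(1-\kappa)/2$, where $\kappa=\sqrt\zeta/2\ge2v$. It is $\zeta$-close, because $1/(1-\kappa^2)\le e^\zeta$. Its ratio of up to down probabilities is
$$\frac{(1+v)(1-\kappa)}{(1-v)(1+\kappa)}\le e^{-2(\kappa-v)}\le e^{-\kappa}.$$
Started from level 1, this chain is stochastically below its stationary law. So it is in the top at any given time with probability at most $e^{-\kappa R'}$. Distinguishing the two reward functions requires $Te^{-\kappa R'}\ge1/2$. ∎

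### C.5 Proof Of Theorem 5

**Claim:** Policy search has a cost exponential in $\sqrt{\tau\Lambda}$.

**Proof Sketch:** One stream of random actions evaluates all policies at once. For the lower bound, only one unknown policy can climb the drifting path, and nothing identifies it until the top is reached.

**Upper Bound:** Act uniformly at random. This behavior is $\log|\mathcal A|$-close to every policy. Use (7) with $h=\lceil C\sqrt{\tau\Lambda}\rceil$ and accuracy $\epsilon/2$. A batch of $|\mathcal A|^{C\sqrt{\tau\Lambda}}$ steps then evaluates any given policy with probability $3/4$, conditionally on all earlier batches. The median over $C\log(2|\Pi|)$ batches fails with probability at most $1/(4|\Pi|)$. Return the policy with the largest median.

**Lower Bound:** Let $J=\lfloor2^{R'/4}\rfloor$. Hide the drifting path, with reward 1 on the top. Attach to each state a visible vector $\omega\in\{\pm1\}^J$, drawn uniformly afresh at each step. For $j\le J$, policy $\pi_j$ plays action $\omega_j$. An index $j^*$ is chosen uniformly and kept secret. Action $\omega_{j^*}$ moves the level as in the drifting path, and the other action resets it to 1.

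Under $\pi_{j^*}$, the levels serve as tasks and the average reward is at least $1/2$. Under any other $\pi_j$, the second action from any state causes a reset with probability $1/2$. That chain therefore satisfies Definition 1 with a single task and $t_0=2$. All policies thus induce chains in $\mathcal R_\Lambda(\tau)$.

Being in the top requires the last $R'$ actions to agree with $\omega_{j^*}$. So each other policy has average reward at most $2^{-R'}\le1/4$, and the learner must return $\pi_{j^*}$.

By the argument of Lemma 2, we may assume that the learner sees only rewards and the vectors $\omega$, and succeeds with probability $0.74$. Run it with all rewards replaced by zero. This run is independent of $j^*$, and it agrees with the real run until the top is reached.

Fix a window of $R'$ steps. The $J$ policies recommend pairwise distinct action sequences on it, except with probability $J^22^{-R'}\le1/J$. When they are distinct, the learner agrees with at most one of them throughout the window. So it agrees with $\pi_{j^*}$ throughout with probability at most $2/J$.

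Summing over windows and adding the chance of a correct final guess gives $(2T+1)/J\ge0.74$. Hence $T\ge\exp(c\sqrt{\tau\Lambda})$. ∎

### C.6 Proof Of Proposition 1

**Proof Sketch:** We replace the drifting path by a one-way path of length proportional to $\tau$.

Let $R=\lfloor\tau/4\rfloor$ and $R'=\lfloor R/2\rfloor$. Level $i<R$ moves to $i+1$, and level $R$ jumps to a uniform level. The stationary law is $\mu(i)=2i/(R(R+1))\ge\tau^{-2}\ge e^{-\Lambda}$. The levels above $R'$ have mass at least $1/2$.

Fix a start, and let $u_t$ be the probability of being at $R$ at time $t$. The first visit occurs at a deterministic time less than $R$. After it, $u_t=R^{-1}\sum_{j=1}^Ru_{t-j}$, so $u_t\ge1/R$ by induction. At time $2R$, level $i$ therefore has probability
$$R^{-1}\sum_{j=1}^iu_{2R-j}\ge i/R^2\ge\mu(i)/2 .$$
The mixing time is thus at most $4R\le\tau$.

**Lower Bounds:** Start at level 1. Rollouts with $h<R'$ never reach the top, so evaluation is impossible.

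For off-policy evaluation, add an action that resets the level to 1. The target never takes it, and the behavior takes it with probability $1-e^{-\zeta}$. This behavior is $\zeta$-close and reaches the top within $T$ steps with probability at most $Te^{-\zeta R'}$.

For policy search, the argument of C.5 applies unchanged with the new $R'$.

**Upper Bounds:** The single reward $r(s_h)$ with $h=\lceil C\tau\rceil$ has mean within $\epsilon/4$ of $\rho$ from every start. Use it in place of $G$ in C.4 and C.5. ∎
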